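\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Uniform Size of the Smoothed Indicator Test :\\ A Lipschitz Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen and Szroeter that their smoothed indicator test of multiple inequalities has asymptotically exact size in the uniform sense. The random part of the rejection criterion is viewed as a Lipschitz function of the weights attached to the inequalities. One deterministic bound then handles the numerator and denominator of the statistic together, for slack and nearly binding inequalities alike. Singular covariance matrices are allowed. The proof applies at every significance level between zero and one and shows that finite sample size converges to that level. An example clarifies how the non-degeneracy assumption of the theorem must be read.\bigskip

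\textbf{KEYWORDS} : Multiple inequalities, Uniform asymptotic size, Indicator smoothing, Lipschitz bound, Covariance singularity\bigskip

\textbf{JEL SUBJECT AREA} : C1
\end{abstract}

\section{Introduction}

Consider the hypothesis $H_{0}$ that every element of a $p$-dimensional parameter $\mu$ is non-negative. The limiting behavior of a test statistic for $H_{0}$ usually changes abruptly when an element of $\mu$ reaches zero. Limits taken at a fixed data distribution therefore need not describe finite sample size, and the rejection probability has to be controlled uniformly over the null. Chen and Szroeter (2014, henceforth CS) test $H_{0}$ with a studentized weighted sum of the parameter estimates, using smoothed indicators as weights. Their main result, Theorem 2, says that a fixed normal critical value gives this test asymptotically exact size in the uniform sense.\footnote{All references to statements and proofs in CS are to the June 2012 version, arXiv:1206.6053.}\medskip

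Our contribution is a simpler proof of that theorem. It rests on one deterministic inequality, Lemma \ref{lem}, which follows from the triangle inequality. Beyond that it needs only Slutsky's theorem and the rules for stochastic orders. No result of CS is used. Their restriction to levels $\alpha<1/2$ turns out to be unnecessary.\medskip

The closest earlier argument is that of CS themselves, and we know of no other proof of their theorem. Section 2 identifies the ideas that we take from it. Their test builds on the indicator smoothing of Horowitz (1992) and on the selection of binding inequalities in Hansen (2005) and Andrews and Soares (2010). For other inequality tests, uniformity is commonly proved by finding limit distributions along drifting subsequences of parameters, as in Andrews and Guggenberger (2009) and Andrews, Cheng and Guggenberger (2020). Cox and Shi (2023) pass to a normal limit experiment to validate a different test that also avoids simulation. The present proof extracts no subsequences.\medskip

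Section 2 compares the two proofs. Section 3 defines the test. Section 4 gives its limit distribution at a fixed boundary point, and Section 5 states the size theorem. Section 6 concludes. The proofs are in Appendix A, and Appendix B contains an example concerning the non-degeneracy assumption.

\section{Restriction and Reweighting in Proofs of Size Control}

Let $\widehat{\mu}$ estimate $\mu$ from a sample of size $T$, put $Y\equiv\sqrt{T}(\widehat{\mu}-\mu)$, and let $\widehat{V}$ estimate the asymptotic variance $V$ of $Y$. The test compares a weighted sum $Q_{1}$ with $z_{\alpha}Q_{2}$. Here $Q_{2}=\sqrt{w'\widehat{V}w}$, the weights $w\geq0$ depend on the data, and $z_{\alpha}$ is the standard normal $\alpha$ quantile.

\subsection{Separate Bounds for Numerator and Denominator}

CS divide the inequalities into a nearly binding group and a slack group, and restrict both $Q_{1}$ and $Q_{2}$ to the first group. To justify this they single out the slack inequality with the smallest weighted estimate and control the others by monotonicity of the smoother. They compare the two denominators through a difference of squares, which requires a preliminary lower bound on the restricted one. They then expand the restricted numerator and denominator separately around non-random weights $r$, and carry the resulting constants through the probability bounds.\medskip

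We keep from CS the use of $Q_{1}-z_{\alpha}Q_{2}$, the division into two groups, the vector $r$, and the removal of their adjustment term by its sign. The insight that a slack inequality adds more to the numerator than it can cost in the denominator is also theirs.

\subsection{The Lipschitz Approach}

We hold the data fixed and let the weights vary. The function
\[
F(x)\equiv x'Y-z_{\alpha}\sqrt{x'\widehat{V}x}
\]
is a linear form plus a multiple of a seminorm, so it is Lipschitz whether or not $\widehat{V}$ is singular. If $L$ is a Lipschitz constant, replacing $w$ by $r$ costs at most $L|w_{j}-r_{j}|$ in coordinate $j$. For a nearly binding inequality, $w_{j}$ is close to $r_{j}$ and the cost is negligible. For a slack one, $r_{j}=0$ and the cost $Lw_{j}$ is covered by the drift term $\sqrt{T}\mu_{j}w_{j}$ in $Q_{1}$. This single comparison replaces both the restriction step and the two expansions.

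\section{Smoothed Indicators and the Test Statistic}

The test uses a function $\Psi$ on the real line and a tuning sequence $K(T)$. We label all assumptions as CS do. Their [A5] concerns power and is not a hypothesis of the size theorem.

\begin{itemize}
\item[{[A1]}] \textit{$\Psi$ takes values in $[0,1]$ and is non-increasing.}
\item[{[A2]}] \textit{$\Psi(0)>0$. Off a finite set that excludes the origin, $\Psi$ has a bounded continuous derivative. The left-hand limit $\widetilde{\psi}(x)$ of this derivative exists at every $x$.}
\item[{[A3]}] \textit{$K(T)$ is an increasing positive sequence.}
\item[{[A4]}] \textit{$K(T)\to\infty$ and $\delta_{T}\equiv(K(T)/\sqrt{T})^{1/2}\to0$.}
\item[{[A6]}] \textit{For each $x>0$, $\sqrt{T}\,\Psi(K(T)x)\to0$.}
\end{itemize}

Each inequality has a scale factor $\theta_{j}>0$ with an almost surely positive estimator $\widehat{\theta}_{j}$. These form the diagonal matrices $\Delta$ and $\widehat{\Delta}$. The estimator $\widehat{V}=(\widehat{v}_{ij})$ is almost surely positive semi-definite. For any such matrix $W$ write $|x|_{W}\equiv\sqrt{x'Wx}$. Let $\Vert\cdot\Vert$ be the largest absolute element of a vector or matrix, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
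\[
w_{j}\equiv\widehat{\theta}_{j}\Psi(K(T)\widehat{\theta}_{j}\widehat{\mu}_{j}),\qquad
Q_{1}\equiv\sqrt{T}\,w'\widehat{\mu}-\sum_{j=1}^{p}\widehat{\Lambda}_{j},\qquad
Q_{2}\equiv|w|_{\widehat{V}}.
\]
The adjustment terms are
\begin{equation}
\widehat{\Lambda}_{j}\equiv\widehat{\tau}_{j}^{2}\delta_{T}^{2}\,\widetilde{\psi}(K(T)\widehat{\theta}_{j}\widehat{\mu}_{j})
-\widehat{\tau}_{j}\sum_{i}\bigl(\Psi(a_{i}^{-})-\Psi(a_{i}^{+})\bigr)\,\phi\Bigl(\frac{a_{i}}{\widehat{\tau}_{j}\delta_{T}^{2}}\Bigr),
\label{Lambda}
\end{equation}
where $\widehat{\tau}_{j}\equiv\widehat{\theta}_{j}\sqrt{\widehat{v}_{jj}}$ and the $a_{i}$ are the jump points of $\Psi$, which are finite in number and non-zero. We set $\widehat{\Lambda}_{j}=0$ if $\widehat{\tau}_{j}=0$. By [A1],
\begin{equation}
w_{j}\geq0\quad\text{and}\quad\widehat{\Lambda}_{j}\leq0.
\label{signs}
\end{equation}
The test statistic is $Q\equiv\Phi(Q_{1}/Q_{2})$ when $Q_{2}>0$ and $Q\equiv1$ otherwise. At level $\alpha\in(0,1)$ the test rejects when $Q<\alpha$. In particular, rejection implies $Q_{1}-z_{\alpha}Q_{2}<0$.

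\section{Distributional Assumptions and the Boundary Null Distribution}

Let $\Gamma_{0}$ be the set of admissible data distributions $G$ satisfying $H_{0}$. The quantities $\mu$, $V$ and $\Delta$ depend on $G$. For $s\geq0$, let $d_{s}(\mu)$ be the vector with elements $\Psi(0)1\{0\leq\mu_{j}\leq s\}$. The following are assumed at each $G\in\Gamma_{0}$.

\begin{itemize}
\item[{[D1]}] \textit{$Y\overset{d}{\longrightarrow}N(0,V)$, with $V$ finite and possibly singular.}
\item[{[D2]}] \textit{If $d_{0}(\mu)\neq0$, then $V\Delta d_{0}(\mu)\neq0$.}
\item[{[D3]}] $\widehat{V}\overset{p}{\longrightarrow}V$.
\item[{[D4]}] $\widehat{\Delta}\overset{p}{\longrightarrow}\Delta$.
\end{itemize}

The next result is part (1) of Theorem 1 in CS. It is needed only to show that the nominal level is attained. The proof in Appendix A.2 is a condensed form of their Slutsky argument.

\begin{theorem}[Null Distribution at a Boundary Point]
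\label{pointwise}
Assume [A1]--[A4], [A6] and [D1]--[D4]. If $G\in\Gamma_{0}$ has $\mu_{j}=0$ for some $j$, then $P_{G}(Q<\alpha)\to\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

\section{Asymptotic Test Size}

\subsection{Uniform Assumptions}

Write $X_{T}=o_{u}(b_{T})$ if $\sup_{G\in\Gamma_{0}}P_{G}(|X_{T}|>\varepsilon b_{T})\to0$ for every $\varepsilon>0$. Write $X_{T}=O_{u}(b_{T})$ if $\limsup_{T}\sup_{G\in\Gamma_{0}}P_{G}(|X_{T}|>Mb_{T})\to0$ as $M\to\infty$. These symbols obey the same sum and product rules as $o_{p}$ and $O_{p}$. In this notation the uniform assumptions of CS are as follows, where $\lambda,\lambda',\omega,\omega',\sigma$ are positive constants free of $G$.

\begin{itemize}
\item[{[U1]}] \textit{$\delta_{T}\Vert Y\Vert=o_{u}(1)$ and $\Vert\widehat{V}-V\Vert=o_{u}(1)$.}
\item[{[U2]}] \textit{For each real $c$, \ $\sup_{G\in\Gamma_{0}}\sup_{\beta:\,\beta'V\beta=1}|P_{G}(\beta'Y\leq c)-\Phi(c)|\to0$.}
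\item[{[U3]}] \textit{(i) $\lambda'\leq\theta_{j}\leq\lambda$ for all $j$ and all $G\in\Gamma_{0}$. (ii) $\Vert\widehat{\Delta}-\Delta\Vert=o_{u}(\delta_{T})$.}
\item[{[U4]}] \textit{For all $G\in\Gamma_{0}$: (i) $\Vert V\Vert<\omega$; (ii) $|\Delta d_{s}(\mu)|_{V}^{2}>\omega'$ whenever $0<s\leq\sigma$ and $d_{s}(\mu)\neq0$.}
\end{itemize}

We have written [U4]-(ii) in the form in which CS use it. Their statement displays only the threshold $\sigma$. Their proof (Appendix B.9, steps 2 and 3) applies the bound at the shrinking thresholds $s=2\eta\delta_{T}/K(T)<\sigma$, for all small $\eta>0$ and all large $T$. Each of their singular covariance examples verifies it for all small $s$ with a common constant. The assumption cannot be meant for $s=\sigma$ alone, because the theorem would then be false (see Appendix B below). Our proof needs the bound along just one of their threshold sequences. We take $\eta=1/2$ for convenience, and any other fixed $\eta>0$ works equally well.

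\subsection{Exactness of Size in the Uniform Sense}

\begin{theorem}[Uniform Asymptotic Exactness]
\label{main}
Assume [A1]--[A4], [A6], [D1]--[D4] and [U1]--[U4]. Suppose that $\mu_{j}=0$ for some $j$ and some $G\in\Gamma_{0}$. Then, for every $\alpha\in(0,1)$,
\[
\lim_{T\to\infty}\ \sup_{G\in\Gamma_{0}}P_{G}(Q<\alpha)=\alpha.
\]
\end{theorem}

Theorem 2 of CS is this statement with $\alpha<1/2$ and with $\limsup$ in place of $\lim$. The passage to a limit is implicit in their argument. The wider range of $\alpha$ arises because a Lipschitz bound does not depend on the sign of $z_{\alpha}$.

\section{Conclusions}

Uniform size control for the smoothed indicator test reduces to a comparison of scales. The Lipschitz constant of the rejection criterion is of smaller order than $1/\delta_{T}$. For each inequality, either the drift $\sqrt{T}\mu_{j}$ exceeds $1/\delta_{T}$ and covers the cost of a random weight, or the weight is within order $\delta_{T}$ of a constant and the cost vanishes. What remains is a one-sided normal test in a non-random direction.

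\appendix

\section{Proofs of the Results}

\subsection{A Deterministic Bound for $Q_{1}-z_{\alpha}Q_{2}$}

Put $L\equiv\Vert Y\Vert+|z_{\alpha}|\,\Vert\widehat{V}\Vert^{1/2}$.

\begin{lemma}[Change of Weights]
\label{lem}
Let $\mu\geq0$, $r\in\mathbb{R}^{p}$ and $N\subseteq\{1,\ldots,p\}$. If $r_{j}=0$ and $\sqrt{T}\mu_{j}\geq L$ for every $j\notin N$, then
\[
Q_{1}-z_{\alpha}Q_{2}\ \geq\ r'Y-z_{\alpha}|r|_{\widehat{V}}-L\sum_{j\in N}|w_{j}-r_{j}|.
\]
\end{lemma}

\begin{proof}
Let $F(x)\equiv x'Y-z_{\alpha}|x|_{\widehat{V}}$. The triangle inequality for the seminorm $|\cdot|_{\widehat{V}}$ gives
\[
\bigl||w|_{\widehat{V}}-|r|_{\widehat{V}}\bigr|\leq|w-r|_{\widehat{V}}\leq\sum_{j=1}^{p}\sqrt{\widehat{v}_{jj}}\,|w_{j}-r_{j}|,
\]
so $|F(w)-F(r)|\leq L\sum_{j}|w_{j}-r_{j}|$. Hence, by (\ref{signs}),
\[
Q_{1}-z_{\alpha}Q_{2}\ \geq\ F(w)+\sqrt{T}\,w'\mu\ \geq\ F(r)+\sum_{j=1}^{p}\bigl(\sqrt{T}\mu_{j}w_{j}-L|w_{j}-r_{j}|\bigr).
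\]
For $j\notin N$ the summand is $w_{j}(\sqrt{T}\mu_{j}-L)\geq0$. For $j\in N$ it is at least $-L|w_{j}-r_{j}|$.
\end{proof}

\subsection{Proof of Theorem \ref{pointwise}}

Fix $G$ and put $r\equiv\Delta d_{0}(\mu)$. Since $V$ is positive semi-definite, [D2] gives $|r|_{V}>0$.\medskip

If $\mu_{j}=0$, then $K(T)\widehat{\mu}_{j}=\delta_{T}^{2}Y_{j}=o_{p}(1)$, so $w_{j}\overset{p}{\longrightarrow}r_{j}$ by [D4] and continuity of $\Psi$ at zero. If $\mu_{j}>0$, then $\widehat{\theta}_{j}\widehat{\mu}_{j}\geq\theta_{j}\mu_{j}/2$ with probability tending to one, and on that event [A1] and [A6] give
\[
0\leq\sqrt{T}\,w_{j}\leq\widehat{\theta}_{j}\sqrt{T}\,\Psi(K(T)\theta_{j}\mu_{j}/2)=o_{p}(1).
\]
Thus $w\overset{p}{\longrightarrow}r$ and $\sqrt{T}\,w'\mu=o_{p}(1)$. Also $\widehat{\Lambda}_{j}=o_{p}(1)$ by (\ref{Lambda}), because $\widehat{\tau}_{j}=O_{p}(1)$, $\delta_{T}\to0$, $\widetilde{\psi}$ is bounded and $a_{i}\neq0$. It follows from [D1] and [D3] that $Q_{1}=r'Y+o_{p}(1)$ and $Q_{2}\overset{p}{\longrightarrow}|r|_{V}>0$. By Slutsky's theorem, $P_{G}(Q<\alpha)\to\Phi(z_{\alpha})=\alpha$.\ \rule{0.5em}{0.5em}

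\subsection{Proof of Theorem \ref{main}}

Let $s_{T}\equiv\delta_{T}/K(T)=1/(\delta_{T}\sqrt{T})$. By [A4] we may take $T$ so large that $s_{T}\leq\sigma$. For $G\in\Gamma_{0}$ define
\[
N\equiv\{j:\mu_{j}\leq s_{T}\},\qquad r\equiv\Delta d_{s_{T}}(\mu),\qquad\rho\equiv L\sum_{j\in N}|w_{j}-r_{j}|.
\]
Both $N$ and $r$ are non-random. By [U1] and [U4]-(i), $\delta_{T}L=o_{u}(1)$.\medskip

For $j\in N$, [U1] gives $|K(T)\widehat{\mu}_{j}|\leq\delta_{T}+\delta_{T}^{2}\Vert Y\Vert=O_{u}(\delta_{T})$. Since $\Psi$ is Lipschitz near zero by [A2], it follows from [U3] that
\[
w_{j}-r_{j}=\widehat{\theta}_{j}\bigl[\Psi(K(T)\widehat{\theta}_{j}\widehat{\mu}_{j})-\Psi(0)\bigr]+\Psi(0)(\widehat{\theta}_{j}-\theta_{j})=O_{u}(\delta_{T}).
\]
Hence $\rho=o_{u}(1)$.\medskip

For $j\notin N$ we have $r_{j}=0$ and $\sqrt{T}\mu_{j}>1/\delta_{T}$. So Lemma \ref{lem} applies whenever $\delta_{T}L\leq1$, and
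\begin{equation}
P_{G}(Q<\alpha)\ \leq\ P_{G}(\delta_{T}L>1)+P_{G}\bigl(r'Y<z_{\alpha}|r|_{\widehat{V}}+\rho\bigr).
\label{bound}
\end{equation}
The first term tends to zero uniformly in $G$. If $N$ is empty, then $r=0$ and $\rho=0$, so the second term is zero. Otherwise $|r|_{V}^{2}>\omega'$ by [U4]-(ii), and
\[
\left|\frac{|r|_{\widehat{V}}}{|r|_{V}}-1\right|\leq\frac{|r'(\widehat{V}-V)r|}{|r|_{V}^{2}}\leq\frac{p^{2}\lambda^{2}}{\omega'}\Vert\widehat{V}-V\Vert=o_{u}(1).
\]
After division by $|r|_{V}$, the last event in (\ref{bound}) reads $\beta'Y<z_{\alpha}+o_{u}(1)$, where $\beta\equiv r/|r|_{V}$ is non-random and $\beta'V\beta=1$. Therefore [U2] gives, for every $\varepsilon>0$,
\[
\limsup_{T\to\infty}\ \sup_{G\in\Gamma_{0}}P_{G}(Q<\alpha)\leq\Phi(z_{\alpha}+\varepsilon).
\]
Letting $\varepsilon\downarrow0$ bounds the upper limit by $\alpha$. By Theorem \ref{pointwise}, the lower limit is at least $\alpha$.\ \rule{0.5em}{0.5em}

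\section{A Near-Singular Covariance Example}

This appendix is not used in the proofs. It shows that the size theorem fails if [U4]-(ii) is imposed at $s=\sigma$ only.\medskip

Take $p=2$, $\widehat{\Delta}=\Delta=I$, $\Psi(x)=1\{x\leq1\}$ and $K(T)=T^{1/4}$. Let $\Gamma_{0}$ consist of the normal distributions with mean $\mu=(0,1)'$ and variance $V=\mathrm{diag}(v,1)$, where $0<v\leq1$. From an i.i.d.\ sample, let $\widehat{\mu}$ be the sample mean and $u$ the sample variance of the first coordinate. Put
\[
\widehat{V}\equiv\mathrm{diag}(\min\{u,Tu^{2}\},\,1).
\]

\textbf{Verification of the assumptions :} The conditions of Section 3 clearly hold. The vector $Y$ is exactly $N(0,V)$, the distribution of $u/v$ does not depend on $v$, and $|\widehat{v}_{11}-u|\leq1/T$. Also $V\Delta d_{0}(\mu)=(v,0)'\neq0$. Hence [D1]--[D4], [U1]--[U3] and [U4]-(i) hold. At the single threshold $\sigma=1$ we have $|\Delta d_{\sigma}(\mu)|_{V}^{2}=v+1>1$.\medskip

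\textbf{Failure of size control :} Let $v=T^{-2}$. Then $TY_{1}$ is standard normal and $0<\widehat{v}_{11}\leq Tu^{2}=O_{p}(T^{-3})$. By (\ref{Lambda}), $|\widehat{\Lambda}_{1}|\leq\sqrt{\widehat{v}_{11}}$ and $|\widehat{\Lambda}_{2}|=\phi(T^{1/4})$. With probability tending to one, $w=(1,0)'$ and so $Q_{2}=\sqrt{\widehat{v}_{11}}>0$. Consequently
\[
T(Q_{1}-z_{\alpha}Q_{2})=TY_{1}+o_{p}(1).
\]
Along this sequence of null distributions the rejection probability tends to $1/2$, which exceeds every level $\alpha<1/2$.

\section*{References}

\begin{description}
\item Andrews, D. W. K., X. Cheng and P. Guggenberger (2020), ``Generic results for establishing the asymptotic size of confidence sets and tests,'' \textit{Journal of Econometrics}, 218, 496--531.

\item Andrews, D. W. K. and P. Guggenberger (2009), ``Validity of subsampling and `plug-in asymptotic' inference for parameters defined by moment inequalities,'' \textit{Econometric Theory}, 25, 669--709.

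\item Andrews, D. W. K. and G. Soares (2010), ``Inference for parameters defined by moment inequalities using generalized moment selection,'' \textit{Econometrica}, 78, 119--157.

\item Chen, L.-Y. and J. Szroeter (2014), ``Testing multiple inequality hypotheses: A smoothed indicator approach,'' \textit{Journal of Econometrics}, 178, 678--693. Preprint arXiv:1206.6053.

\item Cox, G. and X. Shi (2023), ``Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models,'' \textit{Review of Economic Studies}, 90, 201--228. Preprint arXiv:1907.06317.

\item Hansen, P. R. (2005), ``A test for superior predictive ability,'' \textit{Journal of Business and Economic Statistics}, 23, 365--380.

\item Horowitz, J. L. (1992), ``A smoothed maximum score estimator for the binary response model,'' \textit{Econometrica}, 60, 505--531.
\end{description}

\end{document}
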